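# Quasi-Monte Carlo Variational Inference Without Gain Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchholz, Wenzel and Mandt (2018) analyzed stochastic gradient descent (SGD) with gradients estimated by randomized Quasi-Monte Carlo (RQMC). Their guarantees rest on one fact: for a smooth integrand, the average over the first $N$ points of a scrambled sequence has variance $\mathcal O(N^{-2})$, with no restriction on $N$ and no logarithmic factor. The published proof uses a wavelet expansion, an exact variance formula and bounds on its gain coefficients. We give a self-contained proof of about one page that uses none of these. We count points in boxes, condition on finitely many digits of the scramble, and integrate by parts. The constant is explicit and the bound holds for all $N\ge1$. The three convergence theorems follow. We also show that a uniformity condition left implicit in the original statements cannot be dropped.

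## 1. Introduction

Gradients in variational inference are usually expectations that must be estimated by sampling. Buchholz, Wenzel and Mandt (2018), henceforth BWM, proposed taking the samples from a scrambled low-discrepancy sequence. Their Theorem 1 states that the gradient variance is then $\mathcal O(N^{-2})$, and that so is the long-run mean squared gradient of SGD with a constant step. Their Theorems 2 and 3 draw the consequences for strongly convex objectives.

The optimization arguments are short and standard. The difficulty lies in the variance bound, which BWM import from Owen (2008) and Gerber (2015). The Koksma–Hlawka inequality cannot replace these results, because it loses powers of $\log N$. A simpler proof must therefore simplify the variance bound itself.

This note makes three contributions:

- We prove the variance bound directly from the definition of a scrambled sequence. The proof has one lemma, uses no orthogonal expansion, and treats all sample sizes alike.
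- We deduce all three theorems of BWM, in every base and dimension and for their full range of step sizes. Their minimum sample size is not needed.
- We show that their statements fail if the variance constant is not uniform in the parameter, and we correct one printed constant.

Section 2 discusses earlier proofs. Section 3 presents the approach and the theorems, Section 4 gives two examples, and Section 5 concludes. Definitions are in Appendix A and complete proofs are in Appendix B.

## 2. Related Work

**Variance of Scrambled Sequences.** The proof behind BWM's theorems has five stages.

1. Expand the integrand in base-$b$ Haar wavelets, and write the variance as a sum of components weighted by gain coefficients (Owen, 1997a).
2. Show that for nets the coarse gain coefficients vanish and the others are bounded (Owen, 1997a, 1998).
3. Prove that the components of a smooth function decay (Owen, 1997b, 2008).
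4. Sum the tail to obtain $\mathcal O(N^{-3}\log^{d-1}N)$ at special sample sizes.
5. Split a general sample into nets and add their standard deviations (Yue and Mao, 1999; Gerber, 2015, Proposition 1).

Walsh functions can replace wavelets, as in the recent survey of Owen (2026). For Halton points, Owen and Pan (2023) reach general $N$ by discarding complete blocks, again through gain coefficients. Our proof replaces all five stages.

**Discrepancy and Stochastic Optimization.** Our tools are classical. The error formula is due to Hlawka (1961) and Zaremba (1968), the box counting is the usual argument for discrepancy bounds (Niederreiter, 1992), and the final inequality is Schur's test.

The closest idea is that of Bansal and Jiang (2024), who exploit cancellation inside the Hlawka–Zaremba formula. They treat a different random point set by Fourier analysis, up to logarithmic factors. Chen, Jha and Jiang (2026) simplify that analysis with Haar wavelets. For scrambled points, Hickernell and Yue (2000) study mean square discrepancies, and Wiart, Lemieux and Dong (2021) study the dependence between sample points. We have not seen Lemma 1 below, or this use of it, in earlier work.

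The descent arguments are those of Bottou, Curtis and Nocedal (2018), also used by BWM. We claim no novelty for them.

## 3. Quasi-Monte Carlo Gradients Without Gain Coefficients

### 3.1 Background: RQMC for Monte Carlo Objectives

Let $F:\mathbb R^p\to\mathbb R$ be differentiable, with a minimizer $\lambda^\star$. In variational inference, $F$ is the negative evidence lower bound. Suppose that
$$\nabla F(\lambda)=\int_{[0,1]^d}G_\lambda(u)\,du,$$
where $G_\lambda(u)$, written $g_{\Gamma(u)}(\lambda)$ by BWM, is jointly measurable.

Let $u_1,u_2,\dots$ be a scrambled $(s,d)$-sequence in base $b$ (Appendix A). From a deterministic $\lambda_1$, the algorithm iterates
$$\lambda_{t+1}=\lambda_t-\alpha\,\hat g_{N_t}(\lambda_t),\qquad \hat g_N(\lambda)=\frac1N\sum_{n=1}^N G_\lambda(u_n),\tag{1}$$
with an independent scramble at each step. We use the following assumptions.

- **(A1)** For every $\lambda$ and $v\subseteq\{1,\dots,d\}$, the derivative $\partial^vG_\lambda$, taken once in each coordinate of $v$, exists and is continuous on $[0,1]^d$.
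- **(A2)** $\|\nabla F(\lambda)-\nabla F(\lambda')\|\le L\|\lambda-\lambda'\|$ for all $\lambda,\lambda'$.
- **(A3)** For some $c>0$ and all $\lambda,\lambda'$, $\;F(\lambda')\ge F(\lambda)+\nabla F(\lambda)^\top(\lambda'-\lambda)+\frac c2\|\lambda'-\lambda\|^2$.

These are BWM's assumptions in the form their proofs use. Their printed statements have squared norms in (A2) and a reversed sign in (A3), which we read as misprints.

### 3.2 Discrepancy at Two Points

Fix $N$. For $y\in[0,1]^d$, the discrepancy of the box $[0,y)$ is
$$\Delta(y)=\#\{n\le N:u_n\in[0,y)\}-N\prod_{j=1}^d y_j .$$
Integration by parts expresses the sampling error through integrals of $\Delta$ against derivatives of the integrand. Bounding $|\Delta(y)|$ at this stage costs logarithms. The variance, however, involves only the products $\mathbb E[\Delta(y)\Delta(y')]$, and these admit a bound that is free of $N$.

**Lemma 1.** *Let $y,y'\in[0,1)^d$ differ in every coordinate. Let $k_j\ge1$ be the position of the first base-$b$ digit at which $y_j$ and $y'_j$ differ. Then, for all $N\ge1$,*
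$$\big|\mathbb E[\Delta(y)\Delta(y')]\big|\le K(y,y'):=b^{2s}\prod_{j=1}^d(b-1)^2k_j^2 .$$

The idea is to reveal the first $k_j$ digits of the scramble in each coordinate $j$. The two discrepancies then become independent, and their conditional means are controlled by a grid that does not depend on $N$. For a uniform $y'$ the $k_j$ are independent geometric variables, so $K$ is integrable. This gives the variance bound.

### 3.3 Theoretical Properties

For nonempty $v\subseteq\{1,\dots,d\}$, let $\partial^vG(\cdot,\mathbf 1)$ denote $\partial^vG$ with the coordinates outside $v$ set to $1$. Define
$$H(G)=b^s\sum_{v\ne\emptyset}(b^2+b)^{|v|/2}\,\big\|\partial^vG(\cdot,\mathbf 1)\big\|_{L^2([0,1]^v)} .$$
Write $e_t=\mathbb E F(\lambda_t)-F(\lambda^\star)$ and $\mu=1-\alpha L/2$. Our theorems are numbered as in BWM, and their rate $r(N)$ is here exactly $N^{-2}$.

**Fixed Sample Size.** Part (a) of the first theorem is the main result.

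**Theorem 1.** *Assume (A1).*

*(a) For every $\lambda$ and every $N\ge1$, the estimator $\hat g_N(\lambda)$ is unbiased and*
$$\operatorname{tr}\operatorname{Var}[\hat g_N(\lambda)]\le H(G_\lambda)^2/N^2 .$$
*In particular, if the derivative norms are bounded in $\lambda$, then $M_V=\sup_\lambda H(G_\lambda)^2$ is finite and*
$$\operatorname{tr}\operatorname{Var}[\hat g_N(\lambda)]\le M_V/N^2\quad\text{for all }\lambda,N.\tag{2}$$

*(b) Let $M_V$ be this or any other finite constant satisfying (2). Assume (A2), $0<\alpha<2/L$ and $N_t=N$. Then, for all $T\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\lambda_t)\|^2\le\frac{\alpha LM_V}{2\mu N^2}+\frac{F(\lambda_1)-F(\lambda^\star)}{\alpha\mu T}.$$

As $T\to\infty$, only the term of order $N^{-2}$ remains. Under strong convexity the optimality gap behaves in the same way.

**Theorem 2.** *Under the conditions of Theorem 1(b) and (A3), for all $t\ge1$,*
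$$e_{t+1}\le(1-2\alpha c\mu)\,e_t+\frac{\alpha^2LM_V}{2N^2},\qquad\text{and}\qquad\limsup_{T\to\infty}e_T\le\frac{\alpha L}{4c-2\alpha Lc}\,\frac{M_V}{N^2}.$$

BWM's additional restriction $\alpha<1/(2c)$ is not required.

**Growing Sample Size.** A geometric schedule removes the residual error.

**Theorem 3.** *Assume (A1)–(A3), and let $M_V$ be as in Theorem 1(b). Let $0<\alpha\le\min\{1/c,1/L\}$, and let $\tau>1$ and $\xi=1/\tau$ satisfy $1-\alpha c/2<\xi^2$. Take $N_t=\underline N+\lceil\tau^t\rceil$ with any integer $\underline N\ge0$. Then, for all $t\ge0$ and all $\lambda$,*
$$\operatorname{tr}\operatorname{Var}[\hat g_{N_t}(\lambda)]\le M_V\tau^{-2t}\qquad\text{and}\qquad e_{t+1}\le\omega\,\xi^{2t},$$
*where $\omega=\max\{\alpha LM_V/c,\;F(\lambda_1)-F(\lambda^\star)\}$.*

BWM require $\underline N\ge b^{s+d}$, whereas here $\underline N=0$ is allowed.

**Relation to the Original Statements.** Two points deserve comment.

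First, BWM state only (A1), but their proof takes the variance constant to be uniform in $\lambda$. This does not follow from (A1), and Section 4.1 shows that all three theorems fail without it. Theorem 1(a) proves the rate under (A1) alone and gives a sufficient condition for uniformity. The optimization bounds then hold whenever any uniform constant exists, so no valid case of the original Theorem 1 is lost.

Second, their Theorem 2 prints the denominator $4c-\alpha Lc$, while their proof arrives at $4c-2\alpha Lc$, as ours does. Section 4.2 shows that the latter is sharp. The printed form is recovered by enlarging $M_V$ by the factor $(4-\alpha L)/(4-2\alpha L)$.

## 4. Examples

Both examples use $F(\lambda)=\lambda^2/2$ on $\mathbb R$, so that $L=c=1$. The points form the scrambled van der Corput sequence, a $(0,1)$-sequence in base $2$. Let $\sigma_N^2$ be the variance of $N^{-1}\sum_{n\le N}u_n$. The calculations are in Appendix C.

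### 4.1 Noise That Grows With the Parameter

Take $G_\lambda(u)=\lambda+\lambda^2(u-\frac12)$. Then (A1)–(A3) hold. Yet for every $\alpha>0$ and every constant or geometric sample size schedule, $\mathbb E\lambda_t^2\to\infty$ once $|\lambda_1|$ is large enough. Smoothness for each separate $\lambda$ is therefore insufficient.

### 4.2 Additive Noise

Take $G_\lambda(u)=\lambda+u-\frac12$, with $N_t=N$ and $0<\alpha<2$. Then $e_t\to\alpha\sigma_N^2/(4-2\alpha)$. Choose $M_V=\sup_NN^2\sigma_N^2$ and an $N$ that nearly attains this supremum. This shows that the factor in Theorem 2 cannot be lowered.

## 5. Conclusion

The $N^{-2}$ variance of RQMC gradients follows from two properties of a scrambled sequence. Elementary boxes contain almost the right number of points, and disjoint branches of the scramble are independent. These suffice for all three theorems of BWM.

The wavelet theory proves more than those theorems use, namely a faster rate at special sample sizes and the rate $o(N^{-1})$ for square integrable functions. We do not reprove these results. Like the original smoothness assumption, (A1) also excludes the unbounded integrands that the Gaussian quantile function can produce.

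## Appendix A. Background on Scrambled Sequences

**Sequences.** Fix integers $b\ge2$ and $s\ge0$. An *interval of level* $k\ge0$ is a set $[ab^{-k},(a+1)b^{-k})$ with integer $0\le a<b^k$. An *elementary box* is a product of $d$ such intervals, of any levels.

Points $x_1,x_2,\dots\in[0,1)^d$ form an *$(s,d)$-sequence* if, for all $m\ge s$ and $r\ge0$, each elementary box of volume $b^{s-m}$ contains exactly $b^s$ of the points $x_{rb^m+1},\dots,x_{(r+1)b^m}$. Sobol' sequences are examples. Deleting coordinates preserves the property, with the same $s$.

**Scrambling (Owen, 1995).** For each coordinate $j$ and each finite word $w$ of digits, draw an independent uniform permutation $\pi_{j,w}$ of $\{0,\dots,b-1\}$. If $x_{nj}=0.a_1a_2a_3\ldots$ in base $b$, set
$$u_{nj}=0.\,\pi_{j,\emptyset}(a_1)\;\pi_{j,a_1}(a_2)\;\pi_{j,a_1a_2}(a_3)\ldots$$
We use expansions that do not end in a string of digits $b-1$, and discard the null event that the scramble produces one.

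Fix $k_1,\dots,k_d\ge0$, and let $\mathcal G$ be the $\sigma$-field generated by the $\pi_{j,w}$ with $w$ shorter than $k_j$. Three facts can be read off the definition.

- **(S1)** In coordinate $j$, these permutations permute the intervals of level $k_j$. Hence $\mathcal G$ determines which such interval contains $u_{nj}$. Since boxes of each shape are merely permuted, $(u_n)$ is again an $(s,d)$-sequence.
- **(S2)** Given $\mathcal G$, each $u_{nj}$ is uniform on its interval, because its later digits come from distinct unrevealed permutations.
- **(S3)** Group the numbers $u_{nj}$ by their coordinate $j$ and their interval of level $k_j$. Given $\mathcal G$, the groups are independent. Indeed, each group uses only the unrevealed $\pi_{j,w}$ whose word starts with that group's own prefix $a_1\ldots a_{k_j}$.

Taking all $k_j=0$ shows that each $u_n$ is uniform on the cube.

## Appendix B. Proofs

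### B.1 Proof of Lemma 1

Let $\mathcal G$ be as in Appendix A, with the $k_j$ of the lemma. Put $D=b^s\prod_j(b-1)k_j$. Let $I_j$ and $I'_j$ be the intervals of level $k_j$ containing $y_j$ and $y'_j$. They are distinct by the choice of $k_j$.

*Counting.* Let $B$ be an elementary box, of volume $b^{s-m}$. Cut $1,\dots,N$ into consecutive blocks of length $b^m$ and a remainder of length $\ell<b^m$. Each full block puts exactly $b^m\operatorname{vol}(B)$ points in $B$. For the remainder, both the number of points in $B$ and $\ell\operatorname{vol}(B)$ lie in $[0,b^s]$. Hence
$$\big|\#\{n\le N:u_n\in B\}-N\operatorname{vol}(B)\big|\le b^s .$$
Call $z\in[0,1]^d$ a *grid point* if each $z_j$ is a multiple of $b^{-k_j}$. The digits of $z_j$ then split $[0,z_j)$ into at most $b-1$ intervals of each level $1,\dots,k_j$ (a single interval suffices if $z_j=1$). So $[0,z)$ is a disjoint union of at most $\prod_j(b-1)k_j$ elementary boxes. It follows that $|\Delta(z)|\le D$ at every grid point.

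*Interpolation.* By (S3),
$$\mathbb E[\Delta(z)\mid\mathcal G]=\sum_{n=1}^N\prod_j\mathbb P(u_{nj}<z_j\mid\mathcal G)-N\prod_jz_j .$$
By (S2), this function is affine in each $z_j$ on the closure of $I_1\times\dots\times I_d$. Its value at $y$ is thus a convex combination of its values at the corners, which are grid points. Therefore $|\mathbb E[\Delta(y)\mid\mathcal G]|\le D$, and likewise for $y'$.

*Independence.* Whether $u_{nj}<y_j$ is decided by $\mathcal G$ unless $u_{nj}\in I_j$. So, given $\mathcal G$, the variable $\Delta(y)$ depends only on the groups $(j,I_j)$, and $\Delta(y')$ only on the groups $(j,I'_j)$. No group appears in both lists. By (S3),
$$\big|\mathbb E[\Delta(y)\Delta(y')]\big|=\Big|\mathbb E\big[\mathbb E[\Delta(y)\mid\mathcal G]\;\mathbb E[\Delta(y')\mid\mathcal G]\big]\Big|\le D^2=K(y,y').\qquad\blacksquare$$

### B.2 Proof of Theorem 1

**(a)** The estimator is unbiased because each $u_n$ is uniform. Write $G=G_\lambda$ and $h_v=\partial^vG(\cdot,\mathbf 1)$. Applying the identity $\varphi(u)=\varphi(1)-\int_0^1\varphi'(y)\mathbb 1\{u<y\}\,dy$ in each coordinate gives
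$$G(u)=G(\mathbf 1)+\sum_{v\ne\emptyset}(-1)^{|v|}\int_{[0,1]^v}h_v(y)\prod_{j\in v}\mathbb 1\{u_j<y_j\}\,dy .$$
Sum over the $N$ sample points and subtract $N$ times the integral over $u$. This yields the Hlawka–Zaremba formula
$$N\big(\hat g_N(\lambda)-\nabla F(\lambda)\big)=\sum_{v\ne\emptyset}(-1)^{|v|}\int_{[0,1]^v}h_v(y)\Delta_v(y)\,dy,\tag{3}$$
where $\Delta_v$ is the discrepancy of the points projected onto the coordinates in $v$.

Lemma 1 applies to each projection. Call the resulting bound $K_v$. For fixed $y_j$, the set of $y'_j$ with $k_j=k$ has length $(b-1)b^{-k}$. Hence, for every $y\in[0,1)^v$,
$$\int K_v(y,y')\,dy'=b^{2s}\Big((b-1)^3\sum_{k\ge1}k^2b^{-k}\Big)^{|v|}=b^{2s}(b^2+b)^{|v|}.$$
Since $h_v$ and $\Delta_v$ are bounded, Fubini's theorem applies. Pairs $y,y'$ that agree in some coordinate form a null set. Using Lemma 1 and the symmetry of $K_v$,
$$\begin{aligned}
\mathbb E\Big\|\int h_v\Delta_v\Big\|^2
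&=\iint h_v(y)^\top h_v(y')\;\mathbb E[\Delta_v(y)\Delta_v(y')]\,dy\,dy'\\
&\le\iint\frac{\|h_v(y)\|^2+\|h_v(y')\|^2}{2}\,K_v(y,y')\,dy\,dy'\\
&=b^{2s}(b^2+b)^{|v|}\,\|h_v\|_{L^2}^2 .
\end{aligned}$$
By the triangle inequality, the root mean square norm of (3) is at most $H(G)$. This proves (a).

**(b)** Integrating (A2) along the step (1) gives
$$F(\lambda_{t+1})\le F(\lambda_t)-\alpha\nabla F(\lambda_t)^\top\hat g_{N_t}(\lambda_t)+\tfrac12\alpha^2L\|\hat g_{N_t}(\lambda_t)\|^2 .$$
Given $\lambda_t$, the estimator has mean $\nabla F(\lambda_t)$ and, by (2), second moment at most $\|\nabla F(\lambda_t)\|^2+M_V/N_t^2$. So, for any deterministic schedule $(N_t)$,
$$e_{t+1}+\alpha\mu\,\mathbb E\|\nabla F(\lambda_t)\|^2\le e_t+\frac{\alpha^2LM_V}{2N_t^2}.\tag{4}$$
All terms are nonnegative, and they are finite by induction on $t$. Set $N_t=N$, sum over $t\le T$, drop $e_{T+1}\ge0$, and divide by $\alpha\mu T$. $\blacksquare$

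### B.3 Proof of Theorem 2

Minimizing both sides of (A3) over $\lambda'$ gives $\|\nabla F(\lambda)\|^2\ge2c\,(F(\lambda)-F(\lambda^\star))$. Inserting this in (4),
$$e_{t+1}\le\beta e_t+\frac{\alpha^2LM_V}{2N_t^2},\qquad\beta=1-2\alpha c\mu<1.\tag{5}$$
Assumptions (A2) and (A3) force $c\le L$, so $\beta=(1-\alpha c)^2+\alpha^2c(L-c)\ge0$. For $N_t=N$, iterating (5) gives
$$\limsup_{T\to\infty}e_T\le\frac{\alpha^2LM_V}{2(1-\beta)N^2}=\frac{\alpha L}{4c-2\alpha Lc}\,\frac{M_V}{N^2}.\qquad\blacksquare$$

### B.4 Proof of Theorem 3

The variance bound follows from (2) and $N_t\ge\tau^t$. We prove $e_{t+1}\le\omega\xi^{2t}$ by induction. The case $t=0$ holds by the definition of $\omega$.

Let $t\ge1$. Since $\alpha\le1/L$, we have $0\le\beta\le1-\alpha c$. Also $\alpha LM_V\le c\omega$. Then (5) and the induction hypothesis give
$$e_{t+1}\le(1-\alpha c)\,\omega\xi^{2t-2}+\tfrac{\alpha c}2\,\omega\xi^{2t}\le\big(1-\tfrac{\alpha c}2\big)\omega\xi^{2t-2}\le\omega\xi^{2t}.\qquad\blacksquare$$

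## Appendix C. Details for the Examples

Write $m_t=\mathbb E\lambda_t^2$, so that $m_t=2e_t=\mathbb E|\nabla F(\lambda_t)|^2$.

### C.1 Noise That Grows With the Parameter

Choose $k$ with $N\le2^k<2N$. The first $N$ points lie in distinct intervals of level $k$. By (S2) and (S3), given $\mathcal G$ they are independent and uniform on these intervals. The variance is at least the mean conditional variance, so
$$\sigma_N^2\ge\frac{4^{-k}}{12N}\ge\frac1{48N^3}.$$
Suppose that $N_t\le C\tau^t$ with $\tau\ge1$, and put $a=\alpha^2/(48C^3)$. Then
$$m_{t+1}=(1-\alpha)^2m_t+\alpha^2\sigma_{N_t}^2\,\mathbb E\lambda_t^4\ge a\tau^{-3t}m_t^2 .$$
Hence $q_t=a\tau^{-3(t+1)}m_t$ satisfies $q_{t+1}\ge q_t^2$. If $\lambda_1^2>\tau^6/a$, then $q_1>1$, and so $m_t\ge q_t/a\to\infty$.

### C.2 Additive Noise

Here $m_{t+1}=(1-\alpha)^2m_t+\alpha^2\sigma_N^2$. Thus $m_t\to\alpha\sigma_N^2/(2-\alpha)$, and $e_t=m_t/2$ has the limit stated in Section 4.2.
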